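# Exact minimax regret for empirical Bayes estimation of normal means when the variances accumulate at zero

Claude

*Autonomous unpublished manuscript*

**Summary.** Fu, James and Sun give a kernel version of Tweedie's formula that is asymptotically optimal for heteroscedastic normal means, provided the variances are bounded above and below and the means grow subpolynomially. We remove the bounds on the variances and determine the exact order of the minimax regret. Let the means lie in $[-M,M]$. For every variance distribution with finite mean, uniform asymptotic optimality is attainable if and only if $M=o(n)$. When the precision $\sigma^{-2}$ has a density $q$ with a regular upper tail, we prove matching upper and lower bounds. For fixed $M$, the regret has the parametric order $1/n$ if and only if $\int^\infty(-q'/q)^{3/2}<\infty$. Gamma and lognormal variances give $1/n$, and inverse gamma variances give $(\log n)/n$. Lighter precision tails give a continuum of rates approaching the homoscedastic minimax rate $n^{-1}(\log n/\log\log n)^2$.

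*Keywords:* empirical Bayes, heteroscedasticity, kernel smoothing, minimax regret, Tweedie's formula

## 1. Introduction

Consider estimating many means from measurements of unequal, known accuracy. The usual hierarchical model is
$$X_i\mid\mu_i,\sigma_i\overset{ind}{\sim}N(\mu_i,\sigma_i^2),\qquad \mu_i\overset{iid}{\sim}G_\mu,\qquad\sigma_i^2\overset{iid}{\sim}G_\sigma,\qquad i=1,\dots,n,\tag{1.1}$$
with the means independent of the variances. The *regret* of an estimator is its average mean squared error minus that of the oracle who knows $G_\mu$. Building on Robbins (1956) and Brown and Greenshtein (2009), Theorem 2 of Fu, James and Sun states that their NEST estimator has regret $o(1)$. It assumes that $|\mu_i|\le M$ with $M=o(n^\epsilon)$ for every $\epsilon>0$, and that the variances lie in a compact subset of $(0,\infty)$.

Rates are known for other estimators. Jiang (2020) and Soloff et al. (2025) extend the likelihood method of Jiang and Zhang (2009) to variances bounded above and below. They obtain regret $1/n$ times a power of $\log n$; see also Chen et al. (2026). For equal variances and fixed $M$, the minimax regret has order $n^{-1}(\log n/\log\log n)^2$. The lower bound is due to Polyanskiy and Wu (2021), and the upper bound to Chen and Wu (2026) and Kang et al. (2026). Also for equal variances, Liu (2026) gives sharp rates under tail constraints, uniformly in the scale of the prior. These rates vanish exactly when the scale is $o(n)$.

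A lower bound on the variances excludes the gamma, lognormal and inverse gamma laws. We show that it also hides a gain. Precise units carry information about fine features of $G_\mu$ that noisy units cannot learn alone, while contributing little to the loss themselves. Daras et al. (2024) study a related benefit of clean samples for estimating finite mixtures.

We make three contributions. First, we replace the two assumptions of Fu, James and Sun by $\mathbb E\sigma^2<\infty$ and the necessary condition $M=o(n)$. Second, we give a closed-form kernel rule with regret $O(M/n)$, with no logarithmic factor, whenever $G_\sigma$ satisfies a doubling condition at zero. Third, and mainly, we find the exact order of the minimax regret as a functional of the precision tail. To our knowledge, neither the parametric rate nor the intermediate rates were previously known.

Section 2 constructs the estimators. Section 3 states the theorems and the propositions behind them. Section 4 gives examples, and Section 5 contains the proofs.

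## 2. Tweedie's Formula Across Noise Levels

Section 2.1 relates regret to relative entropy. Section 2.2 introduces the kernel rule, and Section 2.3 a refinement for light precision tails.

### 2.1. The oracle rule and the regret

Throughout, $t$ is a variance and $\gamma=1/t$ is the corresponding precision. Let $Q$ be the law of $\sigma^{-2}$, and put $\bar Q(\gamma)=Q[\gamma,\infty)$. Write $\varphi_t$ for the $N(0,t)$ density and $f_t=G_\mu*\varphi_t$. Tweedie's formula for the oracle is
$$\delta_t(x)=\mathbb E(\mu\mid X=x,\sigma^2=t)=x+tf_t'(x)/f_t(x).$$
With $t_i=\sigma_i^2$, the regret of any rule equals $n^{-1}\sum_i\mathbb E\{\hat\delta_i-\delta_{t_i}(X_i)\}^2$.

Our rules have the form $\hat\delta_i=d_{t_i}(X_i)$, where the functions $d_t$ are fitted to the other $n-1$ units. Their regret is
$$\int\mathbb E\,\ell_t(d_t)\,dQ(\gamma),\qquad \ell_t(d)=\int(d-\delta_t)^2f_t\,dx.\tag{2.1}$$
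The rule $d(x)=x$ has $\ell_t(d)\le t$.

Let $g_t=\nu*\varphi_{t-t_0}$, where $\nu$ is a probability measure and $t>t_0\ge0$. Put $D(\gamma)=\mathrm{KL}(f_t\|g_t)$. The mismatched estimation identity (Verdú, 2010) states that
$$\ell_t(x+tg_t'/g_t)=2D'(\gamma).\tag{2.2}$$
Indeed, the heat equation and integration by parts give $\partial_t\mathrm{KL}(f_t\|g_t)=-\frac12\int f_t(f_t'/f_t-g_t'/g_t)^2$. These operations are valid for compactly supported $G_\mu$. In that case $f_t$ and its derivatives have Gaussian tails, while $\log g_t$, $g_t'/g_t$ and $g_t''/g_t$ are $O(1+x^2)$, locally uniformly in $t$.

### 2.2. Variance-matched kernel estimation

Fix $\eta\in(0,1)$, and consider the $N$ other units with $t_j\le(1-\eta)t$. Each gives an unbiased estimate $K_j(x)=\varphi_{t-t_j}(x-X_j)$ of $f_t(x)$. Let $x_M$ be the projection of $x$ on $[-M,M]$, and let $\rho=(2\pi\eta t)^{-1/2}$. Define
$$d_t^{\rm ker}(x)=\frac{\rho x_M+\sum_j\{xK_j(x)+tK_j'(x)\}}{\rho+\sum_jK_j(x)}\tag{2.3}$$
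if $N\ge\eta^{-2}(1+M/\sqrt t)$, and $d_t^{\rm ker}(x)=x$ otherwise.

In NEST, noisier observations receive wider kernels. Here they receive narrower ones. Smoothing precise data up to a noisier target yields root-$n$ rates in regression (Delaigle et al., 2007; Carroll et al., 2009). It is also used to estimate scores from clean samples (Dou et al., 2024; Wibisono et al., 2024).

If $G_\sigma$ has an atom at its lower endpoint, some units have no more precise neighbors. For $0<\epsilon\le1$ we therefore define the *inflated rule*
$$d_t^{\rm inf}=d^{\rm ker}_{(1+\epsilon)t}*\varphi_{\epsilon t},\qquad\eta=\epsilon/(1+\epsilon).\tag{2.4}$$
It uses all other units with $t_j\le t$.

### 2.3. Fitting within precision windows

Given $\gamma_0\ge1$, put $\gamma_j=2^j\gamma_0$ and $S_j=[\gamma_j,4\gamma_j]$ for $j\ge0$. Split the other units as evenly as possible into a pilot half and a fitting half. For window $j$, let $N^+$ and $N$ count the pilot units with precision in $[\gamma_j,32\gamma_j]$ and $[16\gamma_j,32\gamma_j]$, respectively. If $N^+\le M$, set $d_t^j(x)=x$.

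Otherwise, multiply the data by $4\sqrt{\gamma_j}$. The means are then bounded by $m=4M\sqrt{\gamma_j}$, and the window corresponds to variances in $[4,16]$. Add independent noise to the $N$ precise pilot observations to obtain a sample $Y_1,\dots,Y_N$ from $f_1$. Set
$$\tilde f(x)=\frac1N\sum_{i=1}^N\varphi_1(x-Y_i),\qquad r^2=1+\log\frac{N^++1}{N+1},$$
with $\tilde f=0$ if $N=0$. For $z\in2r\mathbb Z$ and integers $l\ge0$, let
$$\Delta_z=(|z|-m)_+,\qquad\psi_{z,l}(x)=\varphi_1(x-z)\frac{\{r(x-z)\}^l}{l!},\qquad w_z(x)=e^{-(x-z)^2/16}.$$
Call $z$ *inner* if $\Delta_z\le25r$, and *outer* otherwise. Let $\mathcal W$ be the linear span of

- the pilot estimate $\tilde f$;
- the functions $w_z$ and $\psi_{z,l}$, for inner $z$ and $l\le28r^2$;
- the single function $\sum_{z\text{ outer}}e^{-\Delta_z^2/32}w_z^2$.

The probability densities in $\mathcal W$ form a nonempty compact convex set $\mathcal C$. Give $g\in\mathcal C$ the uniform prior and the likelihood $\prod_i(g*\varphi_{t_i-2})(X_i)$, taken over the fitting units in the window. Let $\hat g$ be the posterior mean. Define $d_t^j$ by applying Tweedie's formula to $\hat g*\varphi_{t-2}$ and undoing the scaling.

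Finally, let $\zeta_j(\gamma)=\{1-|\log_2(\gamma/\gamma_j)-1|\}_+$, which is supported on $S_j$. The weight $\zeta_{-1}=1-\sum_{j\ge0}\zeta_j$ is nonnegative and vanishes above $2\gamma_0$. The *window rule* is
$$d_t=\zeta_{-1}(\gamma)d_t^{\rm ker}+\sum_{j\ge0}\zeta_j(\gamma)d_t^j,\qquad\eta=1/2.\tag{2.5}$$
Averaging over the added noise gives a nonrandomized rule with no larger regret.

*Remark 1.* Rule (2.5) requires only $M$ and $\gamma_0$. It is a theoretical construction, and we do not study its computation.

## 3. Asymptotic Properties

Section 3.1 defines the minimax regret. Section 3.2 states the results and outlines their proofs.

### 3.1. Asymptotic setup

Let $\mathcal R_n(M)$ be the infimum, over all rules, of the largest regret over priors $G_\mu$ on $[-M,M]$. The rules may know $M$ and $G_\sigma$. Unless stated otherwise, constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $G_\sigma$ and the quantities in Assumption 2. In particular, they do not depend on $n$, $M$ or $G_\mu$.

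### 3.2. The minimax regret

**Assumption 1.** *The prior $G_\mu$ is supported on $[-M,M]$, where $M\ge1$ may depend on $n$. The law $G_\sigma$ on $(0,\infty)$ is fixed, and $\mathbb E\sigma^2<\infty$.*

The moment condition says only that the unshrunk estimator has finite risk.

**Theorem 1.** *Under Assumption 1, the following hold.*

*(i) $\mathcal R_n(M)\gtrsim\min(1,M/n)$.*

*(ii) If $M=o(n)$, rule (2.4) with $\epsilon=(M/n)^{1/4}$ has regret $o(1)$, uniformly in $G_\mu$. Thus $\mathcal R_n(M)\to0$ if and only if $M=o(n)$.*

*(iii) If $\bar Q(\gamma)\le C\bar Q(2\gamma)$ for all $\gamma>0$, rule (2.3) with $\eta=1/2$ has regret $O(M/n)$, uniformly in $G_\mu$.*

The main theorem covers precision tails that need not be doubling.

**Assumption 2.** *On some half line $[\gamma_0,\infty)$, with $\gamma_0\ge1$, the law $Q$ has a positive $C^1$ density $q$ satisfying $-q'/q\asymp\kappa$. The function $\kappa:[1,\infty)\to(0,\infty)$ satisfies one of the following:*

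*(a) $\kappa(\gamma)$ is nonincreasing and $\gamma\kappa(\gamma)$ is nondecreasing;*

*(b) $\kappa(\gamma)=\gamma^{\alpha-1}$ for some $\alpha>1$.*

Case (a) covers tails from polynomial to exponential, and case (b) covers lighter tails. Define
$$L(\gamma)=\gamma\kappa(\gamma),\qquad\Lambda(\gamma)=\int_1^\gamma\kappa(s)\,ds,\qquad\Psi(\lambda)=\int_1^{\Lambda^{-1}(\lambda)}\kappa(s)^{3/2}\,ds.$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(a) In case (a), uniformly over $1\le M\le n$,*
$$\mathcal R_n(M)\asymp\frac Mn\,\Psi\Big(\log\frac{en}M\Big).$$
*Rule (2.5) attains this order without knowledge of $\kappa$.*

*(b) In case (b), for fixed $M$ and $n\to\infty$, with constants also depending on $M$,*
$$\mathcal R_n(M)\asymp\frac1n\Big(\frac{\log n}{\log\log n}\Big)^{2-1/\alpha}.$$

*In particular, for fixed $M$, $\mathcal R_n(M)\asymp1/n$ if and only if $\int_{\gamma_0}^\infty(-q'/q)^{3/2}<\infty$.*

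The proofs rest on three propositions. The first treats the kernel rule at one variance.

**Proposition 1.** *For every $G_\sigma$ and every $G_\mu$ on $[-M,M]$, with a universal constant $C$,*
$$\mathbb E\,\ell_t(d_t^{\rm ker})\le C\min\Big\{t,\ \frac{M\sqrt t+t}{\eta^2\,n\,\mathbb P\{\sigma^2\le(1-\eta)t\}}\Big\}.$$

The second treats one window. Once the pilot estimate is available, the number of coefficients left to fit depends on the ratio of the two counts rather than on $n$. Identity (2.2) then converts density estimation error into regret, at the price of a factor $\kappa$.

**Proposition 2.** *Under Assumptions 1 and 2, let $\kappa_j=\kappa(\gamma_j)$ and $p_j=Q[\gamma_j,32\gamma_j]$. Then*
$$n\int\zeta_j\,\mathbb E\,\ell_t(d_t^j)\,dQ\lesssim\frac M{\gamma_j}+\big(M\gamma_j\kappa_j^{3/2}+\gamma_j\kappa_j^2\big)\min\Big(1,\frac{np_j}M\Big).$$

For the lower bounds we perturb a fixed prior and study its conditional expectation operator, following Polyanskiy and Wu (2021). Let $G_0$ be uniform on $[-M,M]$, with marginals $f_t^0$, and let $\|\cdot\|$ be the norm of $L^2(G_0)$. For bounded $h$, put $T_th(x)=\mathbb E_{G_0}\{h(\mu)\mid X=x,\sigma^2=t\}$ and
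$$\chi_\gamma(h)=\int(T_th)^2f_t^0,\qquad b_\gamma(h)=t^2\int\{(T_th)'\}^2f_t^0,\qquad A(h)=\int\chi_\gamma(h)\,dQ.$$
Both $f_t^0$ and $f_t^0T_th$ solve the heat equation. Integration by parts and Jensen's inequality give, respectively,
$$\partial_\gamma\chi_\gamma(h)=b_\gamma(h)\ge0,\qquad\chi_\gamma(h)\le\|h\|^2.\tag{3.1}$$

**Proposition 3.** *Let $h_1,\dots,h_K$ be linearly independent in $L^2(G_0)$, with mean zero. Suppose $a\sum_k|h_k|\le\epsilon\le1/2$ pointwise, for some $a>0$. For $h=\sum_kv_kh_k$, put $J(h)=2nA(h)+\pi^2|v|^2/a^2$. Then, for every $J$-orthonormal basis $e_1,\dots,e_K$ of the span and every Borel set $\mathcal S$ of precisions,*
$$\mathcal R_n(M)\ge\sum_{k=1}^K\int_{\mathcal S}\Big\{\frac14b_\gamma(e_k)-\frac{8\epsilon^2}\gamma\chi_\gamma(e_k)\Big\}\,dQ.$$

## 4. Examples

Table 1 evaluates Theorem 2, with $\lambda=\log(en/M)$. A precision tail has *index* $\alpha$ if $q(\gamma)\propto\gamma^b\exp(-c\gamma^\alpha)$ for large $\gamma$, so that $\kappa(\gamma)=\gamma^{\alpha-1}$.

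**Table 1.** Minimax regret under Assumption 1, for $1\le M\le n$.

| Variance distribution | $\kappa(\gamma)$ | Order of $n\mathcal R_n(M)$ |
|---|---|---|
| Gamma, or uniform on $(0,b)$ | $1/\gamma$ | $M$ |
| Lognormal | $\log(e\gamma)/\gamma$ | $M$ |
| Inverse gamma, shape above one | $1$ | $M\lambda$ |
| Index $0<\alpha<1/3$ | $\gamma^{\alpha-1}$ | $M$ |
| Index $\alpha=1/3$ | $\gamma^{-2/3}$ | $M\log(1+\lambda)$ |
| Index $1/3<\alpha\le1$ | $\gamma^{\alpha-1}$ | $M\lambda^{(3\alpha-1)/(2\alpha)}$ |
| Index $\alpha>1$, with $M$ fixed | $\gamma^{\alpha-1}$ | $(\log n/\log\log n)^{2-1/\alpha}$ |

For fixed $M$, every row is of smaller order than the homoscedastic lower bound. The homoscedastic exponent is recovered as $\alpha\to\infty$.

Theorem 1(iii) needs no density. It applies, for instance, to sample means whose sample sizes have a regularly varying tail.

When the variances are bounded away from zero, we do not claim a faster average rate than the known ones. Theorem 1(i) and (ii) still apply. Proposition 1 also gives regret $O(M/n)$ at each fixed variance above the lower endpoint of $G_\sigma$.

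## 5. Proofs

We repeatedly use the bound
$$\mathbb E(B+1)^{-1}\le\{(k+1)p\}^{-1},\qquad B\sim\mathrm{Bin}(k,p).\tag{5.1}$$

### 5.1. Proof of Proposition 1

Condition on the variances, suppose $N\ge1$, and let $d$ be the ratio in (2.3). Drop the subscript $t$ from $f_t$ and $\delta_t$. Put $u=\eta t$, $S=\rho+\sum_jK_j$ and $Z_j=(x-\delta)K_j+tK_j'$. Then $0\le K_j\le\rho$, $\mathbb EK_j=f$, $\mathbb EZ_j=0$, and
$$d-\delta=\frac{\sum_jZ_j}S+\frac{\rho(x_M-\delta)}S.\tag{5.2}$$

If $S'$ is $S$ with at most two of the $K_j$ deleted, then
$$\mathbb E(S')^{-p}\le C(\rho+Nf)^{-p},\qquad p=2,4.\tag{5.3}$$
This is immediate if $Nf\le4\rho$. Otherwise $S'-\rho$ has mean at least $Nf/2$, and Chernoff's bound gives $\mathbb P(S'\le Nf/4)\le e^{-Nf/(16\rho)}$. Since $S'\ge\rho$, (5.3) follows.

*The second term of (5.2).* Since $|\delta|\le M$,
$$(x_M-\delta)^2\le(x_M-\delta)(x-\delta)=-t(x_M-\delta)f'/f.$$
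Integration by parts and $\delta'\ge0$ give
$$\int\frac{\rho^2(x_M-\delta)^2f}{(\rho+Nf)^2}\le-t\int(x_M-\delta)\Big(\frac{\rho f}{\rho+Nf}\Big)'\le t\int_{-M}^M\frac{\rho f}{\rho+Nf}\le\frac{2Mt\rho}N.\tag{5.4}$$

*The first term of (5.2).* Construct $X$ from $\mu$ in two steps. Add noise of variance $t-u$ to obtain $Y$, then noise of variance $u$ to obtain $X$. Put
$$v(x)=\mathbb E\big[\varphi_u(x-Y)^2\{x-\delta(x)+(Y-x)/\eta\}^2\big].$$
We can generate a copy of $Y$ by adding noise to $X_j$. Then $Z_j$ is the conditional mean of $\varphi_u(x-Y)\{x-\delta+(Y-x)/\eta\}$ given $X_j$, so $\mathbb EZ_j^2\le v$.

Let subscripts on $S$ indicate deleted terms. We have $\mathbb EZ_j^2S^{-2}\le v\,\mathbb ES_{-j}^{-2}$. For $j\ne k$, independence and centering give
$$\mathbb EZ_jZ_kS^{-2}=\mathbb EZ_jZ_k\{S^{-2}-S_{-j}^{-2}-S_{-k}^{-2}+S_{-jk}^{-2}\}.$$
The expression in braces lies in $[0,6K_jK_kS_{-jk}^{-4}]$, and $\mathbb E|Z_j|K_j\le(v\rho f)^{1/2}$. By (5.3),
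$$\mathbb E\Big(\frac{\sum_jZ_j}S\Big)^2\le\frac{CNv}{(\rho+Nf)^2}+\frac{CN^2v\rho f}{(\rho+Nf)^4}\le\frac{Cv}{Nf^2}.\tag{5.5}$$

Given $X=x$, we have $Y-x=b+W$. Here $b=\eta(\mu-x)$, and $W\sim N\{0,(1-\eta)u\}$ is independent of $\mu$. The inequalities $(b+W)^2\ge b^2/4-W^2/3$ and $|b|\ge\eta(|x|-M)_+$ yield
$$\int\mathbb E\{(1+W^2/u)\varphi_u(x-Y)\mid X=x\}\,dx\le C(M/\sqrt u+1/\eta).\tag{5.6}$$
Moreover,
$$v/f=\mathbb E\{\varphi_u(x-Y)(\mu-\delta+W/\eta)^2\mid X=x\},$$
and $\int\mathrm{Var}(\mu\mid X=x)\,dx=t\int\delta'\le2Mt$. Hence
$$\int v/f\le4Mt\rho+C\eta^{-2}u(M/\sqrt u+1/\eta)\le C\eta^{-2}(M\sqrt t+t).$$

With (5.2)–(5.5), this proves $\mathbb E\,\ell_t(d)\le C\eta^{-2}(M\sqrt t+t)/N$. The threshold following (2.3) therefore gives the conditional bound
$$\mathbb E\,\ell_t(d_t^{\rm ker})\le C\min\{t,\ \eta^{-2}(M\sqrt t+t)/(N+1)\}$$
for every $N\ge0$. Now apply (5.1). ∎

### 5.2. Two lemmas for Proposition 2

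The first lemma is a version of Laplace's rule of succession, and we claim no novelty for it. Its proof uses the shrinking argument for universal portfolios (Blum and Kalai, 1999).

**Lemma 1.** *Let $g\mapsto p_g$ be an affine map from a compact convex set $\mathcal C$ of dimension $d$ to positive probability densities. Let $Z_1,\dots,Z_k$ be independent with any common density $p$, and let $\hat g$ be the posterior mean under the uniform prior. Then*
$$\mathbb E\,\mathrm{KL}(p\|p_{\hat g})\le\inf_{g\in\mathcal C}\mathrm{KL}(p\|p_g)+d/(k+1).$$

*Proof.* Add an independent observation $Z_{k+1}$ from $p$, and put $\mathcal L(g)=\prod_{i\le k+1}p_g(Z_i)$. Fix $g_0\in\mathcal C$. Convexity gives, for $0\le s<1$,
$$(1-s)^d\int_{\mathcal C}\mathcal L\{(1-s)g+sg_0\}\,dg\le\int_{\mathcal C}\mathcal L(g)\,dg.$$
Differentiating at $s=0$ yields
$$\sum_{i\le k+1}p_{g_0}(Z_i)\frac{\int\mathcal L(g)/p_g(Z_i)\,dg}{\int\mathcal L(g)\,dg}\le k+1+d.$$
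The $i$th fraction is the reciprocal of the predictive density at $Z_i$ fitted without $Z_i$. By exchangeability,
$$\mathbb E\{p_{g_0}(Z_{k+1})/p_{\hat g}(Z_{k+1})\}\le1+d/(k+1).$$
Jensen's inequality bounds the expected logarithm of this ratio by $d/(k+1)$, which proves the claim. ∎

The second lemma bounds the approximation error of $\mathcal C$. Local polynomial approximation of normal mixtures is standard; see Zhang (2009) and Liu (2026). Here we apply it to the error of the pilot estimate.

**Lemma 2.** *Let $m,r\ge1$, let $G_\mu$ be supported on $[-m,m]$, and let $Y_1,\dots,Y_N$ be a sample from $f_1$. For $\mathcal W$ and $\mathcal C$ as in Section 2.3, with universal constants,*
$$\dim\mathcal W\le C(mr+r^2),\qquad\mathbb E\inf_{g\in\mathcal C}\mathrm{KL}(f_2\|g)\le\frac{Cme^{-r^2}}{N+1}.$$

*Proof.* There are at most $m/r+26$ inner points, which gives the dimension bound. Put $I_z=[z-r,z+r)$, $P_z=\int_{I_z}f_1$, and
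$$\beta_{z,l}(y)=\mathbb 1_{I_z}(y)\{(y-z)/r\}^le^{-(y-z)^2/2}.$$
Taylor expansion gives $\varphi_1(x-y)=\sum_{z,l}\beta_{z,l}(y)\psi_{z,l}(x)$. Since $|\beta_{z,l}|\le\mathbb 1_{I_z}$, we can write
$$\tilde f-f_2=\sum_{z,l}\xi_{z,l}\sqrt{P_z}\,\psi_{z,l},\qquad\mathbb E\xi_{z,l}^2\le\frac2{N+1}.\tag{5.7}$$
This also holds for $N=0$.

Write $u=x-z$ and $v=|z-\mu|\ge\Delta_z$. From $(v-r)_+^2\ge7v^2/8-7r^2$ and $(x-\mu)^2\le3u^2+3v^2/2$, we obtain
$$P_z\le e^{7r^2/2-\Delta_z^2/16}\int e^{-3v^2/8}dG_\mu,\qquad f_2(x)\ge\frac{e^{-3u^2/4}}{\sqrt{4\pi}}\int e^{-3v^2/8}dG_\mu.$$
Also $(r|u|)^l/l!\le2^{-l}e^{2r|u|}\le2^{-l}e^{u^2/16+16r^2}$. Consequently,
$$\sqrt{P_z}\,|\psi_{z,l}|\le\sqrt{f_2}\,a_{z,l}w_z,\qquad a_{z,l}=2^{-l}e^{18r^2-\Delta_z^2/32}.\tag{5.8}$$

Let $\mathcal I$ consist of the pairs with $z$ inner and $l>28r^2$, and let $\mathcal O$ consist of all pairs with $z$ outer. Direct summation gives
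$$\sum_{\mathcal I}a_{z,l}\le Cme^{-r^2},\qquad\sum_{\mathcal I}a_{z,l}w_z(x)\le C,\qquad\sum_{\mathcal O}a_{z,l}\le Ce^{-r^2}.$$
Subtract from $\tilde f$ the terms of (5.7) outside $\mathcal I\cup\mathcal O$, and call the result $g_0\in\mathcal W$. By (5.8) and Cauchy–Schwarz, $(g_0-f_2)^2\le f_2\mathcal E$, where
$$\mathcal E=C\sum_{\mathcal I}\xi_{z,l}^2a_{z,l}w_z+2\Big(\sum_{\mathcal O}\xi_{z,l}^2a_{z,l}\Big)\sum_{\mathcal O}a_{z,l}w_z^2.$$
This function belongs to $\mathcal W$, and $\mathbb E\int\mathcal E\le Cme^{-r^2}/(N+1)$.

Put $g_1=g_0+\mathcal E$. Since $|g_0-f_2|\le(f_2+\mathcal E)/2$, we have $g_1\ge(f_2+\mathcal E)/2>0$. It follows that
$$(g_1-f_2)^2\le2\mathcal E(f_2+\mathcal E)\le4\mathcal Eg_1.$$
For $g=g_1/\int g_1\in\mathcal C$, two applications of $\log y\le y-1$ give
$$\mathrm{KL}(f_2\|g)\le\int\frac{f_2^2}{g_1}+\int g_1-2=\int\frac{(g_1-f_2)^2}{g_1}\le4\int\mathcal E.\qquad∎$$

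### 5.3. Proof of Proposition 2

In both cases of Assumption 2, $L\ge\kappa(1)$ and $\kappa\asymp\kappa_j$ on $[\gamma_j,32\gamma_j]$. By (5.1), the event $N^+\le M$ contributes at most
$$\gamma_j^{-1}p_j(M+1)\,\mathbb E(N^++1)^{-1}\lesssim M/(n\gamma_j)$$
to $\int\zeta_j\,\mathbb E\,\ell_t(d_t^j)\,dQ$.

On the complementary event, let $D(\gamma)$ be the relative entropy of the true marginal with respect to the fitted one. It is unchanged by rescaling. The weight $\zeta_j$ vanishes at both ends of $S_j$, and $|(\zeta_jq)'|\lesssim\kappa_jq$. Identity (2.2) therefore gives
$$\int\zeta_j\,\ell_t(d_t^j)\,dQ=-2\int_{S_j}(\zeta_jq)'D\,d\gamma\lesssim\kappa_j\int_{S_j}D\,dQ.\tag{5.9}$$

Condition on the pilot half and apply Lemma 1 to the fitting half. An observation is $(X_i,t_i)$ if its precision lies in the window, and a fixed dummy symbol otherwise. The factors involving $Q$ cancel from the posterior. By data processing, $\mathrm{KL}(p\|p_g)\le p_j\mathrm{KL}(f_2\|g)$ in the rescaled units. Lemma 2 and the choice of $r$ now give
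$$\mathbb E\Big(\int_{S_j}D\,dQ\ \Big|\ N^+,N\Big)\lesssim\frac{p_jm}{N^++1}+\frac{mr+r^2}n.\tag{5.10}$$

Given $N^+$, the count $N$ is binomial with success probability at least $q(32\gamma_j)/\{2q(\gamma_j)\}$. By (5.1) and Jensen's inequality, $\mathbb E(r^2\mid N^+)\lesssim\gamma_j\kappa_j$. Furthermore,
$$\mathbb P(N^+>M)+np_j\,\mathbb E\frac{\mathbb 1\{N^+>M\}}{N^++1}\lesssim\min(1,np_j/M).$$
Average (5.10) over $N^+>M$, substitute $m=4M\sqrt{\gamma_j}$, and use (5.9). ∎

### 5.4. Proof of Proposition 3

Let $h_v=\sum_kv_kh_k$ and $dG_v=(1+h_v)\,dG_0$. Draw the $v_k$ independently from the density $a^{-1}\cos^2\{\pi v_k/(2a)\}$ on $[-a,a]$, which has Fisher information $\pi^2/a^2$. The marginals satisfy $f_t^v=f_t^0(1+T_th_v)\ge f_t^0/2$. The Fisher information of one unit in direction $h$ is therefore at most $2A(h)$. The information of $n-1$ units plus that of the prior is at most $J$.

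Fix a unit $i$ and its value $(x,t)$. As a function of the other units, $\hat\delta_i$ estimates
$$\psi(v)=\delta_t^0(x)+t\,\partial_x\log\{1+T_th_v(x)\},$$
where $\delta_t^0$ is the oracle for $G_0$. The van Trees inequality (Gill and Levit, 1995) bounds its Bayes mean squared error below by $(\mathbb E\nabla\psi)^TJ^{-1}\mathbb E\nabla\psi$. This quantity equals
$$\sum_k\{t(\Gamma T_te_k)'(x)\}^2,\qquad\Gamma(x)=\mathbb E_v\{1+T_th_v(x)\}^{-1}\ge1.$$

Under $G_0$, the posterior is a truncated normal with variance at most $t$. Hence
$$|t(T_th_v)'|=|\mathrm{Cov}\{h_v(\mu),\mu\mid X=x\}|\le\epsilon\sqrt t,$$
and so $|t\Gamma'|\le4\epsilon\sqrt t$. It follows that
$$\{t(\Gamma T_te_k)'\}^2\ge\tfrac12t^2\{(T_te_k)'\}^2-16\epsilon^2t(T_te_k)^2.$$
Integrate against $\frac12f_t^0(x)\,dx\,dQ$ over $\gamma\in\mathcal S$, and average over $i$. ∎

### 5.5. Proof of Theorem 1

**Part (i).** Choose a compact set $\mathcal S\subset(0,\infty)$ with $Q(\mathcal S)>0$. Put $\tau_0=22\max_{\gamma\in\mathcal S}\gamma^{-1/2}$.

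For $M=1$, apply Proposition 3 with $h_1(\mu)=\mu$ and a small fixed $a=\epsilon$. Since $b_\gamma(h_1)>0$, we get $\mathcal R_n(1)\gtrsim1/n$. Monotonicity in $M$ then covers $M\le\tau_0$.

For $M>\tau_0$, divide $[-M,M]$ into $K\asymp M$ blocks of common length $\tau\in[\tau_0,2\tau_0]$. Let $h_k$ be one full period of a sine on block $k$, and zero elsewhere on $\mathbb R$. For $\gamma\in\mathcal S$, we have $f_t^0\ge1/(6M)$ on $[-M,M]$. Thus, for $h$ in the span,
$$\|T_th-h\|^2\le3\,\mathbb E_{G_0}\{h(\mu)-h(X)\}^2\le3t\|h'\|^2\le\|h\|^2/4.$$
Since $h$ is orthogonal to the blockwise constant functions, $T_th$ is at distance at least $\|h\|/2$ from them. Poincaré's inequality on each block gives $\|(T_th)'\|\ge\pi\|h\|/(2\tau)$. Therefore $b_\gamma(h)\gtrsim\|h\|^2$ on $\mathcal S$.

Take $a=\epsilon$ small and fixed. Since $|v|^2=2K\|h\|^2$, we have $J(h)\lesssim(n+K)\|h\|^2$. Proposition 3 gives $\mathcal R_n(M)\gtrsim K/(n+K)$.

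**Part (ii).** The derivative in $t$ of the oracle risk is $t^{-2}\mathbb E\{\mathrm{Var}(\mu\mid X)^2\}$ (Guo et al., 2011). This is at most $t^{-2}\mathbb E(\mu-X)^4=3$. By Jensen's inequality, the risk of $d_t^{\rm inf}$ at variance $t$ is at most that of $d^{\rm ker}_{(1+\epsilon)t}$ at variance $(1+\epsilon)t$. Proposition 1 gives
$$\mathbb E\,\ell_t(d_t^{\rm inf})\le3\epsilon t+C\min\{t,\ \epsilon^2(\sqrt t+t)/\bar Q(\gamma)\}.$$
We have $\bar Q(\gamma)>0$ for $Q$-almost every $\gamma$, and the bound is at most $Ct$. Dominated convergence in (2.1) completes the proof.

**Part (iii).** By Proposition 1, the regret is at most
$$\frac{CM}n\int\frac{\gamma^{-1/2}+\gamma^{-1}}{\bar Q(2\gamma)}\,dQ.$$
The integral over $(0,1)$ is finite by Assumption 1. The interval $[2^j,2^{j+1})$ contributes at most $2^{1-j/2}\bar Q(2^j)/\bar Q(2^{j+2})\lesssim2^{-j/2}$, which is summable. ∎

### 5.6. Proof of Theorem 2(a)

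Put $\lambda=\log(en/M)\ge1$. Assumption 2(a) gives, for $\gamma\ge\gamma_0$,
$$\log\gamma+L(\gamma)+\Lambda(2\gamma)\lesssim1+\Lambda(\gamma),\qquad e^{-C\Lambda(\gamma)}\lesssim q(\gamma)\lesssim e^{-c\Lambda(\gamma)}.\tag{5.11}$$
The derivative $\Psi'=\kappa^{1/2}\circ\Lambda^{-1}$ is nonincreasing. Hence $\Psi(Cs)\le C\Psi(s)$ for $C\ge1$, and $\Psi(\lambda)\gtrsim1$.

**Upper bound.** By convexity of $\ell_t$, we may bound the components of (2.5) separately. Proposition 1 bounds the contribution of the kernel component by $CM/n$, since $\bar Q(4\gamma_0)>0$.

In Proposition 2, the terms $M/\gamma_j$ sum to $O(M)$, and $\kappa_j^2\lesssim\kappa_j^{3/2}$. It remains to show that
$$\sum_j\gamma_j\kappa_j^{3/2}\min(1,np_j/M)\lesssim\Psi(\lambda).$$
Fix a large constant $C_0$. Since $\gamma_j\kappa_j^{3/2}\asymp\int_{\gamma_j}^{2\gamma_j}\kappa^{3/2}$, the indices with $\Lambda(\gamma_j)\le C_0\lambda$ contribute at most $C\Psi(C\lambda)\lesssim\Psi(\lambda)$. For the remaining indices, (5.11) gives
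$$\min(1,np_j/M)\lesssim\{e^\lambda\gamma_jq(\gamma_j)\}^{1/4}\lesssim\gamma_j^{1/4}e^{-c\Lambda(\gamma_j)}.$$
Because $\gamma_j\kappa_j^{3/2}=\gamma_j^{-1/2}L(\gamma_j)^{3/2}$, each remaining term is $O(\gamma_j^{-1/4})$. Their sum is bounded.

**Lower bound.** If $L$ is bounded, so is $\Psi$, and Theorem 1(i) suffices. Assume therefore that $L(\gamma)\to\infty$.

Put $\omega(\gamma)=\{\gamma L(\gamma)\}^{1/2}$, and choose $c_0>0$ with $-q'/q\ge c_0\kappa$. Enlarge $\gamma_0$ so that $c_0L\ge2$ and $\omega\ge4$ on $[\gamma_0,\infty)$. By monotonicity in $M$, we may take $M$ to be an integer.

Let $V(\gamma)$ be spanned by the functions
$$\sin(2\pi l\mu)\,\mathbb 1\{i\le\mu<i+1\},\qquad-M\le i<M,\quad1\le l\le\omega(\gamma),$$
where $i$ and $l$ are integers. Define
$$B(h)=\int_{\gamma_0}^\infty\chi_s(h)\kappa(s)q(s)\,ds.$$

*Step 1: comparing $B$ with $A$.* Let $\gamma\ge\gamma_0$ and $0\ne h\in V(\gamma)$. Since $f_t^0\le1/(2M)$, Plancherel's identity and Jensen's inequality give
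$$\chi_\gamma(h)\ge\frac1{2M}\int(h*\varphi_t)^2\ge\|h\|^2\exp\{-t\|h'\|^2/\|h\|^2\}.$$
By (3.1), it follows that
$$A(h)\ge\bar Q(\gamma)e^{-4\pi^2L(\gamma)}\|h\|^2.\tag{5.12}$$

Put $R=2e^{8\pi^2/c_0}$. For $s\ge\gamma$, we have $q(Rs)\le R^{-c_0L(\gamma)}q(s)$. Hence
$$\bar Q(R\gamma)\le R^{-c_0L(\gamma)/2}\bar Q(\gamma)\le\tfrac12e^{-4\pi^2L(\gamma)}\bar Q(\gamma).$$
By (5.12), precisions above $R\gamma$ contribute at most half of $A(h)$. Precisions below $\gamma_0$ contribute at most $\chi_{\gamma_0}(h)$, which is at most $C\int_{\gamma_0}^{R\gamma}\chi_s(h)\,dQ$ by monotonicity. Thus $\int_{\gamma_0}^{R\gamma}\chi_s(h)\,dQ\gtrsim A(h)$. Since $\kappa(s)\ge\kappa(\gamma)/R$ for $s\le R\gamma$,
$$B(h)\gtrsim\kappa(\gamma)A(h),\qquad h\in V(\gamma).\tag{5.13}$$

*Step 2: choosing the perturbations.* We have $\bar Q(\gamma)\ge\gamma q(2\gamma)$. By (5.11) and (5.12), there is a constant $C_1\ge1$ such that
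$$\omega(\gamma)^2\|h\|^2\lesssim e^{C_1\Lambda(\gamma)}A(h),\qquad h\in V(\gamma).$$
Let $s_i=4^i\gamma_0$, and let $I\ge0$ be the largest index with $\Lambda(s_I)\le\lambda/C_1$. If there is none, $\lambda$ is bounded and Theorem 1(i) suffices.

Apply Proposition 3 to the sine basis of $V(s_I)$, with $a=\epsilon/\omega(s_I)$ and $\mathcal S=[\gamma_0,\infty)$. Integration by parts in (3.1) gives
$$\int_{\mathcal S}b_s(h)\,dQ\ge c_0B(h)-q(\gamma_0)\chi_{\gamma_0}(h).$$
Since $1/s\le\kappa(s)/\kappa(1)$, a small fixed $\epsilon$ yields
$$\mathcal R_n(M)\ge c\sum_kB(e_k)-C\sum_k\chi_{\gamma_0}(e_k).\tag{5.14}$$
Here $|v|^2=4M\|h\|^2$, so $|v|^2/a^2\lesssim Me^\lambda A(h)\lesssim nA(h)$. Consequently $A(e_k)\asymp1/n$.

*Step 3: summing over scales.* Choose the basis by Gram–Schmidt along $V(s_0)\subset\dots\subset V(s_I)$. Since $\omega(4s)\ge2\omega(s)$ and $\omega\ge4$, stage $i$ adds at least $M\omega(s_i)/2$ vectors. By (5.13),
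$$\sum_kB(e_k)\gtrsim\frac Mn\sum_{i\le I}s_i\kappa(s_i)^{3/2}\gtrsim\frac Mn\int_{\gamma_0}^{s_{I+1}}\kappa^{3/2}\ge\frac Mn\{\Psi(\lambda)/C_1-C\}.$$

For the last sum in (5.14), take $t=1/\gamma_0$. Use the chain $\mu\to Y\to X$ of Section 5.1, with prior $G_0$ and $u=t/2$. Then $T_t=UT_{t/2}$, where $UF(x)=\mathbb E\{F(Y)\mid X=x\}$. As a map from $L^2(f_{t/2}^0)$ to $L^2(f_t^0)$, the operator $U$ has squared Hilbert–Schmidt norm
$$\int\mathbb E\{\varphi_u(x-Y)\mid X=x\}\,dx\lesssim M,$$
by (5.6). Also $J\ge2n\bar Q(2\gamma_0)\chi_{2\gamma_0}$, so $T_{t/2}$ has squared operator norm $O(1/n)$ on $(V(s_I),J)$. Therefore $\sum_k\chi_{\gamma_0}(e_k)\lesssim M/n$.

We have shown that $n\mathcal R_n(M)/M\ge c\Psi(\lambda)-C$. Theorem 1(i) gives $n\mathcal R_n(M)/M\gtrsim1$. Together these imply the lower bound. ∎

### 5.7. Proof of Theorem 2(b)

Constants may now depend on $M$, and $n$ is large. We use Hermite moment estimates and their projection on valid moment sequences, as in Wu and Yang (2020). Let $H_l(x;t)=\mathbb E(x+\mathrm i\sqrt t\,Z)^l$, where $Z\sim N(0,1)$.

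**Lemma 3.** *If $X\sim N(\mu,t)$ and $|\mu|\le M$, then*
$$\mathbb EH_l(X;t)=\mu^l,\qquad\mathbb EH_l(X;t)^2\le(2M^2+4lt)^l.\tag{5.15}$$
*Let $\nu$ be a finite signed measure on $[-M,M]$ with total mass zero and moments $\nu_l$. For any probability measure $G'$ on $[-M,M]$,*
$$\int\frac{(\nu*\varphi_t)^2}{G'*\varphi_t}\le2e^{3M^2\gamma}\sum_{l\ge1}(C\gamma/l)^l\nu_l^2.\tag{5.16}$$

*Proof.* Let $Z'$ be an independent copy of $Z$. The variable $Z'+\mathrm iZ$ is rotation invariant, and $\mathbb E|Z'+\mathrm iZ|^{2l}=2^ll!$. Rotation invariance gives the mean in (5.15). The inequalities of Jensen and Minkowski give the second moment bound.

With $y=x\sqrt\gamma$, the Hermite generating function gives
$$\nu*\varphi_t(x)=\varphi_t(x)\sum_{l\ge1}\nu_l\gamma^{l/2}H_l(y;1)/l!.$$
We also have
$$|H_l(y;1)|\le(|y|+\sqrt l)^l\le l^{l/2}e^{y^2/8+2l},\qquad G'*\varphi_t(x)\ge\varphi_t(x)e^{-y^2/8-3M^2\gamma}.$$
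Since $\int\varphi_1(y)e^{3y^2/8}dy=2$ and $l!\ge(l/e)^l$, Cauchy–Schwarz with weights $2^{-l}$ gives (5.16). ∎

**Upper bound.** Put $k=\lceil\log n/\log\log n\rceil$, $\gamma_*=k^{1/\alpha}$ and $k'=\lceil2\alpha/(\alpha-1)\rceil k$. Then $\bar Q(\gamma_*)\ge e^{-Ck}$.

Let $R$ be a large constant. In (2.5), keep the kernel component and the windows with $\gamma_j\le R\gamma_*$. By Propositions 1 and 2, they contribute at most
$$\frac Cn\Big(1+\sum_{\gamma_j\le R\gamma_*}\gamma_j^{2\alpha-1}\Big)\lesssim\frac{k^{2-1/\alpha}}n.$$

The remaining weight is supported above $R\gamma_*$. Assign it to the Bayes rule of a prior $\hat G$, constructed as follows. Let $\hat m_l$ be the average of $H_l(X_j;t_j)$ over the other units with precision at least $\gamma_*$, or zero if there are none. Let $\hat G$ minimize
$$\sum_{1\le l\le k'}(\gamma_*/l)^l\Big(\hat m_l-\int\mu^l\,dG\Big)^2$$
over probability measures $G$ on $[-M,M]$.

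For $\nu=G_\mu-\hat G$, the triangle inequality, (5.1) and (5.15) give
$$\mathbb E\sum_{1\le l\le k'}(\gamma_*/l)^l\nu_l^2\le\frac8{n\bar Q(\gamma_*)}\sum_{1\le l\le k'}(4+2M^2\gamma_*/l)^l\le\frac{e^{Ck}}n.$$
Put $D(\gamma)=\mathrm{KL}(f_t\|\hat G*\varphi_t)$, which is at most the left side of (5.16) with $G'=\hat G$. Using $|\nu_l|\le2M^l$ for $l>k'$, we obtain, for $\gamma\ge\gamma_*$,
$$\mathbb ED(\gamma)\le2e^{3M^2\gamma}\Big\{\frac{(C\gamma/\gamma_*)^{k'}}n+\sum_{l>k'}(C\gamma/l)^l\Big\}.\tag{5.17}$$

By (2.2) and Fubini's theorem, the remaining regret is at most $2\int_{R\gamma_*}^\infty\mathbb ED(\gamma)\{-q'(\gamma)\}\,d\gamma$. Since $\alpha>1$, we have $-q'(\gamma)e^{3M^2\gamma}\lesssim e^{-2c\gamma^\alpha}$ for some $c>0$. It suffices to show that each term in braces in (5.17), multiplied by $e^{-c\gamma^\alpha}$, is at most $1/n$.

With $s=\gamma/\gamma_*\ge R$, the first product is $n^{-1}(Cs)^{k'}e^{-cks^\alpha}$. This is at most $1/n$ for large $R$. For the second, use $\gamma^le^{-c\gamma^\alpha}\le(Cl)^{l/\alpha}$ to obtain the bound
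$$\sum_{l>k'}C^ll^{-(1-1/\alpha)l}\le n^{-2+o(1)}.$$
The remaining regret is therefore $O(1/n)$.

**Lower bound.** Now put $k=\lfloor\log n/(4\log\log n)\rfloor$ and $\gamma_*=k^{1/\alpha}$. In Proposition 3, use the Legendre polynomials of degrees $k+1,\dots,2k$, orthonormal in $L^2(G_0)$. They are bounded by $\sqrt{4k+1}$, so we may take $\epsilon=1/2$ and $a=1/(2k\sqrt{4k+1})$.

For $h$ in their span, let $\nu_l=\int\mu^lh\,dG_0$. These moments vanish for $l\le k$. Also $\nu_l=\int(T_th)H_l(\cdot\,;t)f_t^0$ for every $t$. Take $t=1/\gamma_*$, and use (5.15) and $\chi_{\gamma_*}\le A/\bar Q(\gamma_*)$. This gives
$$\nu_l^2\le e^{Ck}(Cl/\gamma_*)^lA(h),\qquad l>k.\tag{5.18}$$

Write $h(\mu)=\sum_{l\le2k}c_l\mu^l$. The explicit Legendre coefficients give $\sum_l|c_l|\le C^k\|h\|$. Since $\|h\|^2=\sum_lc_l\nu_l$, (5.18) implies
$$\|h\|^2\le(Ck)^{2k}A(h)\le n^{1/2+o(1)}A(h).$$
Hence $J\le3nA$ for large $n$.

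For a small fixed $\theta>0$, (5.16) and (5.18) give
$$\chi_{\theta\gamma_*}(h)\le e^{Ck}\sum_{l>k}(C\theta)^lA(h)\le A(h)/2.$$
Take $\mathcal S=[\theta\gamma_*,\infty)$. Integration by parts and monotonicity of $\chi_\gamma$ yield
$$\int_{\mathcal S}b_\gamma\,dQ=\int_{\mathcal S}(\chi_\gamma-\chi_{\theta\gamma_*})(-q')\,d\gamma\gtrsim\gamma_*^{\alpha-1}(A-\chi_{\theta\gamma_*})\ge\tfrac12\gamma_*^{\alpha-1}A.$$
For large $n$ we also have $\int_{\mathcal S}\gamma^{-1}\chi_\gamma\,dQ\le A$. Proposition 3 now gives
$$\mathcal R_n(M)\ge\frac{k(c\gamma_*^{\alpha-1}-2)}{3n}\gtrsim\frac{k^{2-1/\alpha}}n.\qquad∎$$

## References

Blum, A. and A. Kalai (1999). Universal portfolios with and without transaction costs. *Machine Learning 35*, 193–205.

Brown, L. D. and E. Greenshtein (2009). Nonparametric empirical Bayes and compound decision approaches to estimation of a high-dimensional vector of normal means. *Ann. Statist. 37*, 1685–1704.

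Carroll, R. J., A. Delaigle, and P. Hall (2009). Nonparametric prediction in measurement error models. *J. Amer. Statist. Assoc. 104*, 993–1003.

Chen, J., N. Deb, and N. Ignatiadis (2026). Normal approximations in nonparametric empirical Bayes. arXiv:2605.31599.

Chen, J. and Y. Wu (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Daras, G., Y. Cherapanamjeri, and C. Daskalakis (2024). How much is a noisy image worth? Data scaling laws for ambient diffusion. arXiv:2411.02780.

Delaigle, A., P. Hall, and H.-G. Müller (2007). Accelerated convergence for nonparametric regression with coarsened predictors. *Ann. Statist. 35*, 2639–2653.

Dou, Z., S. Kotekal, Z. Xu, and H. H. Zhou (2024). From optimal score matching to optimal sampling. arXiv:2409.07032.

Fu, L. J., G. M. James, and W. Sun. Nonparametric empirical Bayes Tweedie's estimator for normal means with heteroscedastic errors. Manuscript.

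Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli 1*, 59–79.

Guo, D., Y. Wu, S. Shamai, and S. Verdú (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inform. Theory 57*, 2371–2385.

Jiang, W. (2020). On general maximum likelihood empirical Bayes estimation of heteroscedastic IID normal means. *Electron. J. Statist. 14*, 2272–2297.

Jiang, W. and C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist. 37*, 1647–1684.

Kang, B., Y. Polyanskiy, and A. Teh (2026). Function estimation in the empirical Bayes setting. arXiv:2601.18689.

Liu, J. (2026). Sharp minimax rates for estimating Gaussian mixture scores under tail constraints. arXiv:2612.20249.

Polyanskiy, Y. and Y. Wu (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

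Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab. 1*, 157–163.

Soloff, J. A., A. Guntuboyina, and B. Sen (2025). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. *J. R. Statist. Soc. B 87*, 1–32.

Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory 56*, 3712–3720.

Wibisono, A., Y. Wu, and K. Y. Yang (2024). Optimal score estimation via empirical Bayes smoothing. arXiv:2402.07747.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist. 48*, 1981–2007.

Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica 19*, 1297–1318.
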